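# The Limitations of Width One in Deep Gaussian Processes: A Sampling Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Narrow Deep Gaussian Processes (Deep GP) adapt to data better than wide ones, which raises a computational question: how narrow can a model be before its posterior cannot be sampled? We answer this for Langevin dynamics on two-layer additive Deep GP, with $N$ fixed inputs and noise $\sigma\to0$. *The threshold lies between one hidden unit and two.* At width one, exactly $N!-1$ nonzero eigenvalues of the generator are exponentially small. Each is asymptotic to $c\,\sigma^{-3}\exp(-(y_i-y_j)^2/4\sigma^2)$, and we identify the pair and the constant. At every larger width, the spectral gap is bounded below uniformly in the noise. Both results rest on a Hardy inequality that remains valid through arbitrary collisions of the hidden values. The difference affects prediction: on data from its own prior, a sampler run for a long but subexponential time recovers the regression function uniformly if and only if the width is at least two.

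## 1 Introduction

Width has a statistical cost in hierarchical Bayesian models. Pleiss and Cunningham [1] show that wide Deep GP converge to shallow Gaussian processes (**GP**) and lose the ability to adapt their features. Since a Deep GP is nonparametric at every width, this argues for a single hidden unit.

Their experiments often favor two. They also report a control experiment [1, Appx. D.2] in which the No-U-Turn sampler fits width-one models poorly, even on data *generated* by a width-one model. They suspect a failure of inference, but do not identify its cause. We ask:

*Is a width-one posterior intrinsically hard to explore, and if so, how many units does it take to remove the difficulty?*

With one unit, the hidden values lie on a line. Two of them can exchange places only by colliding, and a collision forces the model to give one prediction for two different responses. The posterior therefore breaks into $N!$ pieces, one for each ordering. We compute all of the resulting slow relaxation rates, including their constants (Thm. 1).

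With two units, hidden values can pass around each other. This alone does not give a spectral gap. The kernel matrix degenerates at many scales near a multiple collision, and a deep well there would spoil the gap even if it had negligible mass. We rule out such wells: *two units give a gap that is uniform in the noise*, for every $N$ (Thms. 2 and 3).

Finally, we determine what the sampler returns (Thm. 4). At width one it inherits its ordering from the initialization. As a result, an idealized version of the control experiment fails at width one and at no other width (Thm. 5).

## 2 Setup

### 2.1 Related Work

**Sampling Deep GP.** Deep GP were introduced by Damianou and Lawrence [2]. Havasi et al. [3] give empirical evidence of multimodality. Sauer et al. [4] sample the hidden layer with the output layer integrated out, as we do, and observe mirror-image modes. Barnett et al. [5] observe folded hidden layers and propose monotone priors. To our knowledge, no earlier work determines the spectral gap of a Deep GP posterior as the data become informative.

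**Width and mixing.** Hron et al. [6] show that reparameterized neural network posteriors simplify at large width. Tiwary et al. [7] prove Poincaré and log-Sobolev inequalities for wide classification networks. For two layers, their log-Sobolev bound approaches that of the prior when the width greatly exceeds the squared sample size. These results use width to make the nonconvex part of the likelihood small. In our setting the width is fixed and that part is unbounded.

**Metastability.** Sharp small eigenvalues are classical for a fixed Morse potential at low temperature [8, 9]. Our posterior does not concentrate at minima, and its barriers are thin walls, as in diffusion across membranes [10, 11]. We treat them by convergence of Dirichlet forms, following the idea used there and in [12]. The role of orderings has a precedent in one-dimensional scaling [13].

**Other tools.** Divided differences are a standard way to treat colliding evaluation points of a GP [14, 15]. Our integration by parts is of the kind used in Lyapunov proofs of Poincaré inequalities [16], and the kernel-smoothed gradient in Lemma 3 resembles that of [17].

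### 2.2 A Collision Perspective on the Posterior

We study the additive architecture from the experiments of [1], whose prior covariance is the same at every width $H$:
$$f(x)=\frac1{\sqrt H}\sum_{h=1}^H G_h(u_h(x)).$$
The $u_h$ and $G_h$ are independent centered GP with covariances $k_1(x,x')$ and $k(z-z')$. Fix $N\ge2$ inputs on which $k_1$ has an invertible Gram matrix. The hidden values $Z=(z_{ih})=(u_h(x_i))$ then have a nondegenerate Gaussian prior density $\rho$. Given responses $y$ with Gaussian noise of variance $\sigma^2$, their posterior is
$$\pi_\sigma=\frac{L_\sigma\,\rho}{p_\sigma},\qquad L_\sigma(Z)=\mathcal N(y;0,A),\qquad A=K+\sigma^2I,\qquad K_{ij}=\frac1H\sum_h k(z_{ih}-z_{jh}),$$
where $p_\sigma$ is the normalizing constant. We make two assumptions throughout.

**Assumption 1.** $k$ is an even, positive definite Schwartz function with $k(0)=1$.

**Assumption 2.** The responses $y=y(\sigma)$, $0<\sigma\le1$, are bounded. As $\sigma\to0$ they converge to a vector $y^\circ$ whose entries are linearly independent over $\mathbb Q$.

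The first covers the RBF kernel at any lengthscale. The second holds for almost every fixed $y$. Constants $c,C>0$ may depend on the model, the inputs and the family $y(\cdot)$, but never on $\sigma$ or $Z$.

The Langevin diffusion $dZ_T=\nabla\log\pi_\sigma(Z_T)\,dT+\sqrt2\,dW_T$ has Dirichlet form $\mathcal E_\sigma(F)=\int|\nabla F|^2d\pi_\sigma$. For each $\sigma>0$, $L_\sigma$ is smooth and lies between positive constants. So the form has the same domain as under the Gaussian prior, and has discrete spectrum
$$0=\lambda_0<\lambda_1(\sigma)\le\lambda_2(\sigma)\le\cdots.$$
The relaxation time is $1/\lambda_1$.

Write $k(z)=\int e^{i\xi z}S(\xi)\,d\xi$, and let $G$ be a GP with covariance $k$. For a distribution $a$ with finite support in $\mathbb R$, set
$$\|a\|^2=\operatorname{Var}a(G)=\int|a(e^{i\xi\cdot})|^2S(\xi)\,d\xi .$$
This is positive for $a\neq0$, because $\xi\mapsto a(e^{i\xi\cdot})$ is analytic and $S>0$ on an interval. For $\alpha\in\mathbb R^N$, let $\alpha^h=\sum_i\alpha_i\delta_{z_{ih}}$. Then
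$$\alpha^\top K\alpha=\frac1H\sum_h\|\alpha^h\|^2.\tag{1}$$

**Lemma 1.** *The open set $\Omega=\{Z:\det K(Z)>0\}$ has full measure. If $H=1$, its components are the $N!$ orderings of $z_1,\dots,z_N$. If $H\ge2$, it is connected.*

*Proof.* By (1), the range of $K$ is spanned by the indicator vectors of the sets $\{i:z_{ih}=z\}$, for $h\le H$ and $z\in\mathbb R$. This settles $H=1$. In general $K$ can be singular only if every column of $Z$ has a tie. So $\Omega^c$ lies in finitely many subspaces of codimension $H$. For $H\ge2$ their complement is connected and dense. ∎

On $\Omega$, the formulas above make sense at $\sigma=0$, $y=y^\circ$, and define $L_0$, $p_0$ and $\pi_0$. Lemma 4 shows that $p_0<\infty$ and that $\pi_\sigma\to\pi_0$ in total variation.

## 3 Width-One Posteriors Break into $N!$ Pieces

Let $H=1$. Number the $M=\binom N2$ pairs $\{i,j\}$ in decreasing order of $|y^\circ_i-y^\circ_j|$. Assumption 2 excludes ties. For the $m$-th pair, define
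$$\Delta_m=y_i-y_j,\qquad P_m=\{z_i=z_j\},\qquad \theta_m=\sigma^{-3}e^{-\Delta_m^2/4\sigma^2}.$$

**Regions.** Insert the walls $P_1,P_2,\dots$ one at a time. Let $\mathcal B_m$ be the set of open regions cut out by the first $m$, and let $a_m=|\mathcal B_m|$. Thus $a_0=1$ and $a_M=N!$. The wall $P_m$ splits $a_m-a_{m-1}$ of the regions $B\in\mathcal B_{m-1}$ into two parts $B^\pm$.

**Conductance of a wall.** Describe a point of $P_m$ by $w\in\mathbb R^{N-1}$, which lists the common value $z_i=z_j$ and the other hidden values. Let $\tilde y$ list $(y_i+y_j)/2$ and the other responses. When the entries of $w$ are distinct, let $\tilde L_0(w)$ be the density of $G(w)$ at $\tilde y^\circ$. Let $\mu_0(w)$ and $s_0^2(w)>0$ be the mean and variance of $G'(z_i)$ given $G(w)=\tilde y^\circ$. Define
$$\gamma_m(w)=\frac{|\Delta_m^\circ|}{2\sqrt2\,\pi\,p_0}\;\rho|_{P_m}(w)\,\tilde L_0(w)\,s_0(w)\,\exp\Big(-\frac{\mu_0(w)^2}{2s_0(w)^2}\Big).\tag{2}$$

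**Theorem 1.** *Let $H=1$ and $1\le m\le M$. As $\sigma\to0$, the ratios $\lambda_j(\sigma)/\theta_m$, for $a_{m-1}\le j<a_m$, converge to the finite positive numbers*
$$c_B=\Big(\frac1{\pi_0(B^+)}+\frac1{\pi_0(B^-)}\Big)\int_{B\cap P_m}\gamma_m(w)\,dw,$$
*listed in increasing order, where $B$ ranges over the regions of $\mathcal B_{m-1}$ split by $P_m$. Moreover, $\liminf_{\sigma\to0}\lambda_{N!}(\sigma)>0$.*

(See Appx. C for proof.) In particular,
$$1/\lambda_1\sim C\sigma^3\exp\big((\max_i y_i-\min_i y_i)^2/4\sigma^2\big).$$

The multiplicities have a combinatorial description. The number $a_m$ counts the acyclic orientations of the graph formed by the first $m$ pairs [18]. It is therefore the absolute value of that graph's chromatic polynomial at $-1$ [19].

**Example.** For $N=3$ the region counts are $1,2,4,6$. There is one eigenvalue of order $\theta_1$, two of order $\theta_2$, and two of order $\theta_3$. The first corresponds to the symmetry $Z\mapsto-Z$, which does not affect predictions. After mirror images are identified, three pieces remain, according to which input lies in the middle.

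## 4 A Second Hidden Unit Removes Every Diverging Barrier

**Theorem 2.** *If $H\ge2$, then $\inf_{0<\sigma\le1}\lambda_1(\sigma)>0$.*

(See Appx. B for proof.) The main step is to show that a slowly varying function cannot concentrate near collisions. Set
$$\alpha=A^{-1}y,\qquad R=\alpha^\top K\alpha,\qquad r=y-K\alpha=\sigma^2\alpha.$$
Here $R$ is the squared reproducing kernel norm of the second layer's conditional mean, and $r$ is its residual. Near a collision, either this mean is steep or it misses the data. The next inequality controls both cases.

**Theorem 3 (Hardy inequality).** *For every $H\ge1$ there is a $C$ such that, for all $0<\sigma\le1$ and all $F$ in the domain of $\mathcal E_\sigma$,*
$$\int\big(|Z|^2+R^2+\sigma^{-2/N}|r|^2\big)F^2\,d\pi_\sigma\le C\int\big(|\nabla F|^2+F^2\big)\,d\pi_\sigma .$$

(See Appx. A for proof.) The proof moves the hidden values in two ways. Smooth warpings of a hidden axis change $K$ at a rate bounded by $K$ itself, however degenerate it is, and they control $R$. Warpings cannot separate coincident points, so we move single coordinates to control $r$.

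**Growing samples at fixed noise.** Suppose each input is observed $n$ times with noise variance $\sigma_0^2$. The posterior is then $\pi_\sigma$ with $\sigma^2=\sigma_0^2/n$ and $y$ the vector of averages. For almost every vector of true function values, Assumption 2 holds almost surely. So the relaxation time is *exponential in $n$ at width one and bounded in $n$ at width two*.

## 5 The Effect on Predictions

The spectrum also determines the sampler's output on intermediate time scales. Put $\theta_0=0$ and $\theta_{M+1}=1$.

**Theorem 4.** *Start the diffusion from a fixed probability density $\nu$, and run it for time $T=T(\sigma)$. As $\sigma\to0$, the law of $Z_T$ converges in total variation to*

*(a) $\pi_0$, if $H\ge2$ and $T\to\infty$;*

*(b) $\sum_{B\in\mathcal B_m}\nu(B)\,\pi_0(\cdot\mid B)$, if $H=1$, $0\le m\le M$, $T\theta_m\to0$ and $T\theta_{m+1}\to\infty$.*

For example, if $T$ grows polynomially in $1/\sigma$, then (b) applies with $m=M$. The ordering of the output is then distributed as it was at initialization, whatever the data.

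**The control experiment.** Let both layers use RBF kernels. Let $x_1,x_2,\dots$ be distinct and dense in $[0,1]^D$, with $D\ge2$. Draw $f^\circ$ from the width-$H$ prior, and observe $y_i=f^\circ(x_i)+\sigma\varepsilon_i$ for $i\le N$, with independent standard normal $\varepsilon_i$.

Start the width-$H$ diffusion from an independent prior draw. Run it for a time with $T\to\infty$ and $\sigma^2\log T\to0$. Then draw $\hat f$ from the conditional law of $f$ given $y$ and $Z=Z_T$.

**Theorem 5.** *If $H\ge2$, then for every $\epsilon>0$,*
$$\lim_{N\to\infty}\limsup_{\sigma\to0}\mathbb P\big(\|\hat f-f^\circ\|_\infty>\epsilon\big)=0 .$$
*The same holds at $H=1$ for an exact posterior draw. For the diffusion at $H=1$, however,*
$$\lim_{\epsilon\to0}\liminf_{N\to\infty}\liminf_{\sigma\to0}\mathbb P\big(\|\hat f-f^\circ\|_\infty>\epsilon\big)=1 .$$

(See Appx. D for proofs.) Thm. 4(a) and Thm. 5 also hold when the second layer uses the non-additive RBF kernel on $\mathbb R^H$ (Appx. D.3).

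## 6 Discussion

There is a computational reason to prefer two hidden units to one, even when the width-one model is correct. A comparison of widths made with a gradient-based sampler may thus understate the quality of the width-one posterior.

The obstruction applies beyond Langevin dynamics. Exact Hamiltonian trajectories in equilibrium also take exponentially long to reach a wall (Appx. C.4). Discrete algorithms, including leapfrog integrators and elliptical slice sampling, can jump over a thin wall, and we prove no lower bound for them. Our results give a mechanism consistent with the experiment in [1], but are not an analysis of its implementation.

Two questions remain. First, the constant in Thm. 2 comes from compactness, and we do not know how it depends on the number of distinct inputs. Second, for non-additive kernels we prove uniform mixing from a fixed initial density, but not a uniform gap. Lemma 3 uses the fact that a univariate power series $g-g(0)$ is a multiple of $g'$. The analogous statement fails in several variables [20].

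# Supplementary Information

## A Proof of Theorem 3

We begin with two estimates that hold uniformly over all positions of the hidden values. Write $\|\phi\|_{C^n}=\max_{j\le n}\|\phi^{(j)}\|_\infty$. By Cauchy–Schwarz, $\|k*a\|_{C^n}\le C_n\|a\|$.

### A.1 Warmup: Colliding Evaluation Points

**Lemma 2.** *For every signed measure $a$ with at most $n$ atoms and every smooth $\phi$,*
$$|a(\phi)|\le C_n\|a\|\,\|\phi\|_{C^{n-1}}.$$

*Proof.* Suppose the best constant diverges along a sequence of $n$-point supports. Pass to a subsequence on which all differences of points converge in $[-\infty,\infty]$. Group points whose differences tend to zero into *clusters*.

On a cluster $\{z_0,\dots,z_p\}$, the divided differences $\phi\mapsto\phi[z_0,\dots,z_j]$, $0\le j\le p$, form a basis of the signed measures. By the Hermite–Genocchi formula, each is an average of $\phi^{(j)}/j!$ over the convex hull of the cluster. If $b$ is the coefficient vector of $a$ in these bases, it follows that $|a(\phi)|\le\sqrt n\,|b|\,\|\phi\|_{C^{n-1}}$.

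The same formula shows that the Gram matrix of the basis converges. Since the derivatives of $k$ vanish at infinity, the limit is block diagonal, with one block for each group of clusters at finite limiting distances. Each block is the Gram matrix of distinct derivative evaluations, so it is positive definite. Hence $\|a\|\ge c|b|$ eventually, a contradiction. ∎

### A.2 A Gradient Inequality

**Lemma 3.** *For any $Z$ and any $\alpha\in\mathbb R^N$, put $g_h=k*\alpha^h$ and $R=\alpha^\top K\alpha$. Then*
$$R^2\le C\Big(\sum_h\|g_h'\alpha^h\|^2+R\,|K\alpha|^2\Big),$$
*where $g_h'\alpha^h=\sum_i\alpha_ig_h'(z_{ih})\delta_{z_{ih}}$.*

*Proof.* Both sides are homogeneous of degree four in $\alpha$. If the claim fails, there is a sequence with $R=1$, $K\alpha\to0$, and $\|g_h'\alpha^h\|\to0$ for every $h$. Pass to a subsequence and form clusters of indices in each column, as in Lemma 2.

For a cluster $J$ in column $h$, choose one of its points $z_J$ and set
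$$g_J=g_h(z_J+\cdot),\qquad a_J(\phi)=\sum_{i\in J}\alpha_i\,\phi(z_{ih}-z_J).$$
Apply Lemma 2 with a fixed cutoff that isolates the cluster. For some $\delta>0$ this gives
$$|a_J(\phi)|\le C\|\phi\|_{C^{N-1}[-\delta,\delta]},\qquad a_J(g_J'\phi)\to0\ \text{ for each fixed smooth }\phi .\tag{3}$$
Also $a_J(\phi)\to0$ for each fixed smooth $\phi=O(z^N)$. Indeed, cutting $\phi$ off at scale $\epsilon$ eventually leaves $a_J(\phi)$ unchanged, and makes its $C^{N-1}$ norm $O(\epsilon)$.

By Arzelà–Ascoli, we may assume $g_J\to g$ locally uniformly with all derivatives. There is a polynomial $\phi$ with
$$g(z)-g(0)=g'(z)\phi(z)+O(z^N).$$
If $g'$ vanishes to finite order at zero, take a Taylor polynomial of the smooth quotient $(g-g(0))/g'$. Otherwise take $\phi=0$. Applying $a_J$ and using (3),
$$a_J(g_J)=a_J(1)\,g_J(0)+o(1).$$

By (3), the cluster sums $a_J(1)$ are bounded, although $\alpha$ need not be. Taken over all clusters in all columns, they are the image of $\alpha$ under a fixed linear map. Its pseudoinverse gives a *bounded* vector $\tilde\alpha$ with the same cluster sums. By (1),
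$$H=\sum_Ja_J(g_J)=\sum_i\tilde\alpha_i\sum_hg_h(z_{ih})+o(1)=H\,\tilde\alpha^\top K\alpha+o(1)\to0,$$
a contradiction. ∎

### A.3 Three Families of Vector Fields

Return to $\alpha=A^{-1}y$, and let $Q=y^\top A^{-1}y$. By density it suffices to treat $F\in C_c^\infty$. For a smooth vector field $X$, put
$$\psi=\tfrac12XQ,\qquad \zeta=\tfrac12X\log\det A-X\log\rho-\operatorname{div}X.$$
Integration by parts gives, for $\Phi\in C_c^\infty$,
$$\int X\Phi\,d\pi_\sigma=\int\Phi\,(\psi+\zeta)\,d\pi_\sigma.\tag{4}$$
Take $\Phi=\psi F^2$. Using $2\psi F\,XF\le\frac14\psi^2F^2+4(XF)^2$ and $\psi\zeta\ge-\frac14\psi^2-\zeta^2$, we obtain
$$\int\big(\tfrac12\psi^2-X\psi-\zeta^2\big)F^2\,d\pi_\sigma\le4\int(XF)^2\,d\pi_\sigma.\tag{5}$$

**Step 1: warpings.** Let $X=\sum_iv(z_{ih})\partial_{ih}$ for a fixed column $h$. For $j=1,2$ and $\beta\in\mathbb R^N$, we have $\beta^\top(X^jK)\beta=H^{-1}(\beta^h\otimes\beta^h)(\kappa_j)$, where
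$$\kappa_1(z,z')=(v(z)-v(z'))\,k'(z-z'),\qquad \kappa_2=(v(z)\partial_z+v(z')\partial_{z'})\kappa_1 .$$
For $v(z)=\cos\xi z$, $\sin\xi z$ or $z$, these functions and all their derivatives are bounded. Applying Lemma 2 in each variable, and then (1), gives
$$-C_vK\preceq X^jK\preceq C_vK.$$
Thus $XK=K^{1/2}EK^{1/2}$ with $\|E\|_{\rm op}\le C_v$. We also have $K^{1/2}A^{-1}K^{1/2}\preceq I$ and
$$XQ=-\alpha^\top(XK)\alpha,\qquad X^2Q=2\alpha^\top(XK)A^{-1}(XK)\alpha-\alpha^\top(X^2K)\alpha .\tag{6}$$
After enlarging $C_v$, it follows that
$$|\psi|+|X\psi|\le C_vR,\qquad |X\log\det A|\le C_v .\tag{7}$$

For the two trigonometric fields, $|\zeta|\le C_v(1+|Z|)$ and $(XF)^2\le N|\nabla F|^2$, with $C_v$ at most polynomial in $|\xi|$. Moreover $\psi=-H^{-1}(g_h'\alpha^h)(v)$. Summing $\psi^2$ over the two fields and integrating against $S(\xi)\,d\xi$ therefore gives $H^{-2}\|g_h'\alpha^h\|^2$.

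Apply the same operations to (5), and sum over $h$. Since $S$ has all moments and $|K\alpha|\le|y|$, Lemma 3 yields
$$\int R^2F^2\,d\pi_\sigma\le C\int\big(|\nabla F|^2+(1+R+|Z|^2)F^2\big)\,d\pi_\sigma.\tag{8}$$

**Step 2: dilation.** Let $X=Z\cdot\nabla$, the sum over columns of the fields with $v(z)=z$. Then $-X\log\rho\ge c|Z|^2$, so (7) gives $\psi+\zeta\ge c|Z|^2-C(1+R)$. Use (4) with $\Phi=F^2$ and $|XF|\le|Z||\nabla F|$ to get
$$\int|Z|^2F^2\,d\pi_\sigma\le C\int\big(|\nabla F|^2+(1+R)F^2\big)\,d\pi_\sigma .$$
Insert this in (8) and absorb the term linear in $R$ into $R^2$. We conclude that
$$\int(|Z|^2+R^2)F^2\,d\pi_\sigma\le C\int(|\nabla F|^2+F^2)\,d\pi_\sigma.\tag{9}$$

**Step 3: single coordinates.** Let $X=\partial_{ih}$. Define $b_j=k'(z_{ih}-z_{jh})/H$, $b'_j=k''(z_{ih}-z_{jh})/H$ and $\kappa=-k''(0)/H$. Then
$$XK=e_ib^\top+be_i^\top,\qquad X^2K=e_ib'^\top+b'e_i^\top+2\kappa\,e_ie_i^\top .$$
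Let $\beta=A^{-1}b$ and $\omega=\kappa-b^\top\beta$. The number $\omega\ge0$ is the variance of $H^{-1/2}G_h'(z_{ih})$ given $Z$ and $y$. By (6),
$$\psi=-\alpha_i\,b^\top\alpha,\qquad X\psi=(b^\top\alpha)^2(A^{-1})_{ii}-2\psi\beta_i-\alpha_i^2\omega-\alpha_i\,b'^\top\alpha,$$
while $\zeta=\beta_i-\partial_{ih}\log\rho$.

The numbers $b^\top\alpha$ and $b'^\top\alpha$ are derivatives of $g_h/H$, so they are $O(\sqrt R)$. Also $(A^{-1})_{ii}\le\sigma^{-2}$, $|\alpha_i|\le|y|\sigma^{-2}$, and $\beta_i^2\le(A^{-1})_{ii}\,b^\top A^{-1}b\le\kappa\sigma^{-2}$. Since $\frac12\psi^2+2\psi\beta_i\ge-2\beta_i^2$,
$$\tfrac12\psi^2-X\psi-\zeta^2\ge\alpha_i^2\omega-C\sigma^{-2}(1+R+|Z|^2).\tag{10}$$

It remains to bound $\omega$ below. Let $a(\phi)=\phi'(z_{ih})-\beta^h(\phi)$. Then
$$\omega=\kappa-2b^\top\beta+\beta^\top A\beta\ge H^{-1}\|a\|^2+\sigma^2|\beta|^2 .$$
Lemma 2 applies to $a$ with $n=N+1$, by approximating the derivative with difference quotients. Take $\phi(z)=\sin\xi(z-z_{ih})$ with $\xi=\sigma^{-1/N}\ge1$. We get
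$$\xi\le\sqrt N|\beta|+C\xi^N\|a\|\le C\sqrt\omega/\sigma .$$
Hence $\sigma^2\alpha_i^2\omega\ge c\,\sigma^{-2/N}r_i^2$. Insert (10) in (5), multiply by $\sigma^2$, sum over $i$, and apply (9). This proves Thm. 3. ∎

## B Proof of Theorem 2

**Lemma 4.** *Let $H\ge1$.*

*(i) $p_\sigma\to p_0\in(0,\infty)$. Hence $\pi_\sigma\to\pi_0$ locally uniformly on $\Omega$ and in total variation.*

*(ii) Suppose $\mathcal E_\sigma(F_\sigma)+\int F_\sigma^2\,d\pi_\sigma$ is bounded along a sequence $\sigma\to0$. Then on a subsequence, $F_\sigma\to F$ almost everywhere and $F_\sigma\sqrt{\pi_\sigma}\to F\sqrt{\pi_0}$ in $L^2$. If $\mathcal E_\sigma(F_\sigma)\to0$, then $F$ is constant on each component of $\Omega$.*

*Proof.* The ranges of the singular matrices $K(Z')$ form a finite family of proper rational subspaces. By Assumption 2, $y$ is at distance at least $c$ from all of them for small $\sigma$.

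Compute $g_h$ at $Z$. For any $Z'$, the vector $(H^{-1}\sum_hg_h(z'_{ih}))_i$ lies in the range of $K(Z')$, by the proof of Lemma 1. It is $C\sqrt R$-Lipschitz in $Z'$, and equals $y-r$ at $Z'=Z$. Therefore
$$c\le|r|+C\sqrt R\,\operatorname{dist}(Z,\Omega^c).$$
So for each $n$ there is a compact $\Omega_n\subset\Omega$ outside which the weight in Thm. 3 exceeds $n$, for all small $\sigma$. Consequently
$$\int_{\Omega_n^c}F^2\,d\pi_\sigma\le\frac Cn\int(|\nabla F|^2+F^2)\,d\pi_\sigma.\tag{11}$$

Taking $F=1$ gives $(1-C/n)\,p_\sigma\le\int_{\Omega_n}L_\sigma\rho$. Since $L_\sigma\to L_0>0$ locally uniformly on $\Omega$, $\limsup p_\sigma$ is finite and at most $p_0$. Fatou's lemma gives $\liminf p_\sigma\ge p_0$, and Scheffé's lemma completes (i).

For (ii), the $F_\sigma$ are bounded in $W^{1,2}_{\rm loc}(\Omega)$ by (i). Rellich's theorem gives a subsequence converging in $L^2_{\rm loc}$ and almost everywhere, and (11) makes the convergence global. If the energies vanish, the limit has zero weak gradient on $\Omega$. ∎

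Let $\Omega$ have $q$ components, and suppose $\lambda_q(\sigma)\to0$ along a sequence. By Lemma 4, the first $q+1$ orthonormal eigenfunctions converge to $q+1$ orthonormal, locally constant functions in $L^2(\pi_0)$. Such functions span a space of dimension only $q$, a contradiction. Thus
$$\liminf_{\sigma\to0}\lambda_q(\sigma)>0.\tag{12}$$

For $H\ge2$, Lemma 1 gives $q=1$, which handles small $\sigma$. On any interval $[\sigma_1,1]$ with $\sigma_1>0$, the likelihood lies between uniform positive constants. There the Gaussian Poincaré inequality gives a uniform gap. This proves Thm. 2. ∎

## C Proof of Theorem 1

The last assertion is (12) with $q=N!$. For the rest, we compute the likelihood near a wall and then prove matching variational bounds.

### C.1 The Profile of a Wall

Fix the $m$-th pair $\{i,j\}$ and write $\Delta=\Delta_m$. Use coordinates $t=z_i-z_j$ and $w$, where $w$ lists $(z_i+z_j)/2$ and the other hidden values. The Jacobian is one, and $|\nabla F|^2$ is $2(\partial_tF)^2$ plus a positive quadratic form in $\nabla_wF$. Let $d(w)$ be the minimum of $1$ and all distances between entries of $w$.

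Given $Z$, let $\tilde A$ be the covariance of the reduced observation $\tilde y$, let $\tilde L$ be its density, and put $\tilde Q=\tilde y^\top\tilde A^{-1}\tilde y$. Let $\mu$ and $s^2$ be the mean and variance of the divided difference $G[z_i,z_j]$ given $\tilde y$. The noise in $y_i-y_j$ is independent of $G$ and $\tilde y$, so
$$L_\sigma=\tilde L\cdot\mathcal N(\Delta;\,t\mu,\,2\sigma^2+t^2s^2).$$
Substituting $t=\sigma^2\tau$ gives $L_\sigma=\dfrac{e^{-\Delta^2/4\sigma^2}}{2\sqrt\pi\,\sigma}\,\Lambda_\sigma(\tau,w)$, where
$$\Lambda_\sigma=\frac{\tilde L}{\sqrt{1+\sigma^2\tau^2s^2/2}}\exp\Big(\frac{\Delta^2s^2\tau^2+4\Delta\mu\tau-2\sigma^2\mu^2\tau^2}{8+4\sigma^2s^2\tau^2}\Big).\tag{13}$$
In particular,
$$2\int(\partial_tF)^2\,d\pi_\sigma=\frac{\theta_m}{\sqrt\pi\,p_\sigma}\iint(\partial_\tau F)^2\,\Lambda_\sigma\,\rho\;d\tau\,dw.\tag{14}$$

**Lemma 5.** *(i) For each $b>0$ and all small $\sigma$, $\Lambda_\sigma\le C_b$ on $\{|\tau|\le b\}$, uniformly in $w$. Hence $\pi_\sigma(|t|\le b\sigma^2)=O(\sigma^4\theta_m)$.*

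*(ii) Fix $w$ with $d(w)>0$. Then*
$$\Lambda_\sigma\to\Lambda_0=\tilde L_0\exp\big(\Delta^{\circ2}s_0^2\tau^2/8+\Delta^\circ\mu_0\tau/2\big),$$
*and $1/\Lambda_\sigma\le C_we^{-c_w|\tau|}$ whenever $|t|\le d(w)$ and $\sigma$ is small.*

*Proof.* (i) We have $s^2\le C$ and $\mu^2\le C\tilde Q$. By (13),
$$\Lambda_\sigma\le C_b(\det\tilde A)^{-1/2}\exp\big(-\tilde Q/2+C_b\tilde Q^{1/2}\big).$$
It suffices to bound $(\det\tilde A)^{-1}$ by a polynomial in $\tilde Q$.

Write $d=d(w)$. If $d<1$, take the two closest entries of $w$. The difference of the corresponding entries of $\tilde y$ has variance at most $C(d+\sigma)^2$. Its observed value is bounded away from zero by Assumption 2. Cauchy–Schwarz gives $1+\tilde Q\ge c(d+\sigma)^{-2}$, which is also true when $d=1$.

Next, $\tilde A\succeq\sigma^2I/2$. If $d\ge\sigma$, then $|t|\le d/2$ for small $\sigma$. Take a bump function equal to one within $d/4$ of $w_l$ and to zero beyond $d/2$. Lemma 2 applied to this function gives $|\beta_l|\le Cd^{1-N}(\beta^\top\tilde A\beta)^{1/2}$ for every $\beta\in\mathbb R^{N-1}$. So in all cases $\tilde A\succeq c(d+\sigma)^{2N}I\succeq c'(1+\tilde Q)^{-N}I$, as required.

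(ii) For $|t|\le d(w)$, the functionals defining $\tilde y$ and $G[z_i,z_j]$ are linearly independent, including at $t=0$. Hence $\tilde L,\mu,s$ are continuous in $(t,\sigma,y)$ down to $\sigma=0$, with $\tilde L,s>0$. This gives the limit.

Since $\sigma^2|\tau|\le1$, the denominator of the exponent in (13) lies between $8$ and $8+C_w|\tau|$. For small $\sigma$, its numerator is at least $c_w\tau^2-C_w$. The square root is at most $C_w(1+|\tau|)$. The exponential bound follows. ∎

Evaluating a Gaussian integral identifies the conductance (2):
$$\gamma_m(w)=\frac{\rho(0,w)}{\sqrt\pi\,p_0}\Big(\int_{\mathbb R}\frac{d\tau}{\Lambda_0(\tau,w)}\Big)^{-1}.\tag{15}$$
By Lemma 5(i), $0<\gamma_m\le C\rho(0,\cdot)$ almost everywhere. So each $c_B$ is finite and positive.

Let $\mathcal S_m\subset L^2(\pi_0)$ consist of the functions that are constant on each region of $\mathcal B_m$. On it define
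$$q_m(F)=\sum_{B}\big(F(B^+)-F(B^-)\big)^2\int_{B\cap P_m}\gamma_m,$$
where the sum is over regions of $\mathcal B_{m-1}$ split by $P_m$. The kernel of $q_m$ is $\mathcal S_{m-1}$. Its other eigenvectors are $\mathbf 1_{B^+}/\pi_0(B^+)-\mathbf 1_{B^-}/\pi_0(B^-)$, with eigenvalues $c_B$. Let $\ell_0\le\ell_1\le\cdots$ be all its eigenvalues. We must show that $\lambda_j/\theta_m\to\ell_j$ for $j<a_m$.

### C.2 Upper Bound

Let $\chi(\tau)=\min(1,\max(0,\tau))$. For $b\ge1$, let $\Phi_b(\cdot,w)$ increase from $0$ to $1$ with derivative proportional to $\mathbf 1_{|\tau|\le b}/\Lambda_0$. Let $\eta(w)\in[0,1]$ be smooth and compactly supported in $\{d>0\}$. Then $\Phi=\eta\Phi_b+(1-\eta)\chi$ is Lipschitz in $(\tau,w)$. Put
$$\gamma^\Phi(w)=\frac{\rho(0,w)}{\sqrt\pi\,p_0}\int(\partial_\tau\Phi)^2\Lambda_0\,d\tau .$$
By Cauchy–Schwarz, convexity and Lemma 5(i),
$$\gamma_m\le\gamma^\Phi\le\eta\,\gamma^{\Phi_b}+C(1-\eta)\rho(0,\cdot).$$
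By (15), $\gamma^{\Phi_b}$ decreases to $\gamma_m$ as $b\to\infty$. Given $\epsilon>0$, we can thus choose first $\eta$ and then $b$ so that $\int(\gamma^\Phi-\gamma_m)\le\epsilon$.

Let $t_l$ be the difference coordinate of the $l$-th pair. For $B\in\mathcal B_{m-1}$, let $\chi_B=\prod_{l<m}\chi(\pm t_l/\sigma^2)$, with the signs that define $B$. Label the parts so that $t>0$ on $B^+$. For $F\in\mathcal S_m$, set
$$F_\sigma=\sum_{B\in\mathcal B_{m-1}}\chi_B\Big[F(B^-)+\big(F(B^+)-F(B^-)\big)\Phi(t/\sigma^2,w)\Big],$$
where $F(B^\pm)$ means $F(B)$ if $B$ is not split. This is linear in $F$, is uniformly bounded, and tends to $F$ on $\Omega$. So $\int F_\sigma^2\,d\pi_\sigma\to\int F^2d\pi_0$.

By Lemma 5(i), the part of $\nabla F_\sigma$ that comes from the $\chi_B$ has squared $L^2(\pi_\sigma)$ norm $O(\sum_{l<m}\theta_l)=o(\theta_m)$. The part from $\nabla_w\Phi$ has squared norm $O(\sigma^4\theta_m)$. For the remaining part, (14) and dominated convergence give
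$$\frac{\mathcal E_\sigma(F_\sigma)}{\theta_m}\to\sum_B\big(F(B^+)-F(B^-)\big)^2\int_{B\cap P_m}\gamma^\Phi\le q_m(F)+4\epsilon\|F\|_\infty^2 .$$
These are quadratic forms on a finite-dimensional space, so they converge uniformly on its unit sphere. Applying the min–max principle and letting $\epsilon\to0$ gives $\limsup\lambda_j/\theta_m\le\ell_j$.

### C.3 Lower Bound

Suppose smooth functions $F_\sigma$ converge almost everywhere to some $F\in\mathcal S_M$. Let $[F]$ denote the jump of $F$ across a wall. We claim that for every $l$,
$$\liminf\frac{\mathcal E_\sigma(F_\sigma)}{\theta_l}\ge\int_{P_l}[F]^2\gamma_l .\tag{16}$$
Use the coordinates of $P_l$. By Fubini's theorem, for almost every $w$ there are $-d(w)<t^-<0<t^+<d(w)$ at which $F_\sigma(t^\pm,w)$ converges to $F(t^\pm,w)$. By Cauchy–Schwarz,
$$\int(\partial_\tau F_\sigma)^2\Lambda_\sigma\rho\,d\tau\ge\big(F_\sigma(t^+,w)-F_\sigma(t^-,w)\big)^2\Big(\int_{t^-/\sigma^2}^{t^+/\sigma^2}\frac{d\tau}{\Lambda_\sigma\rho}\Big)^{-1}.$$
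Lemma 5(ii) allows passage to the limit in the last integral. Then (14), (15) and Fatou's lemma give (16).

Now fix $j<a_m$, and take a sequence along which $\lambda_j/\theta_m\to\ell$. The upper bound shows that $\ell<\infty$. By Lemma 4, a subsequence of the first $j+1$ eigenfunctions converges to an orthonormal family in $\mathcal S_M$.

Apply (16) to any linear combination of these eigenfunctions. For $l>m$ the left side is zero, so the limit has no jump across $P_l$. Any two orderings within a region of $\mathcal B_m$ are joined by a segment in that region which crosses one wall at a time. Hence the limit belongs to $\mathcal S_m$.

For $l=m$, (16) now gives $q_m(F)\le\ell\int F^2d\pi_0$ on a subspace of dimension $j+1$. So $\ell\ge\ell_j$, which proves Thm. 1. ∎

Taking $j=a_m-1$ also shows that the first $a_m$ eigenfunctions converge, along subsequences and in the sense of Lemma 4, to an orthonormal basis of $\mathcal S_m$.

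### C.4 Hamiltonian Trajectories

Consider exact Hamiltonian dynamics in equilibrium, with a fixed mass matrix and momentum refreshed at deterministic times. At each time, $Z\sim\pi_\sigma$ and its velocity is an independent Gaussian.

Let $F=\max(0,1-|t_m|/\sigma^2)$. If the path reaches $P_m$ by time $T$, then $F(Z_0)$ plus the total variation of $F$ along the path is at least one. By Markov's inequality and Lemma 5(i), this has probability at most
$$C(1+T\sigma^{-2})\,\sigma^4\theta_m\le C(1+T)\,\sigma^{-1}e^{-\Delta_m^2/4\sigma^2}.$$
The same argument applies to the whitened joint posterior used in [1], where $Z$ is a fixed linear function of the state. Any jitter in the output layer is then counted in $\sigma^2$.

## D Proofs of Theorems 4 and 5

### D.1 Proof of Theorem 4

Markov kernels contract total variation. By approximation, we may therefore assume that $\nu$ is bounded and compactly supported in $\Omega$. Let $F_\sigma=\nu/\pi_\sigma$. By Lemma 4, $F_\sigma\sqrt{\pi_\sigma}\to F_0\sqrt{\pi_0}$ in $L^2$.

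In terms of orthonormal eigenfunctions $\varphi_j$, the density of $Z_T$ relative to $\pi_\sigma$ is
$$\sum_je^{-\lambda_jT}\langle F_\sigma,\varphi_j\rangle\varphi_j.$$
In case (a), this is $1+o(1)$ in $L^2(\pi_\sigma)$ by Thm. 2. In case (b), Thm. 1 shows that it is $\sum_{j<a_m}\langle F_\sigma,\varphi_j\rangle\varphi_j+o(1)$. By the end of Appx. C.3, this sum converges, in the sense of Lemma 4, to the projection of $F_0$ onto $\mathcal S_m$. That projection equals $\nu(B)/\pi_0(B)$ on each $B\in\mathcal B_m$. In both cases Cauchy–Schwarz gives convergence of the laws in total variation. ∎

### D.2 Proof of Theorem 5

The vector $(f^\circ(x_i))_{i\le N}$ is a mixture of nondegenerate Gaussians, so Assumption 2 holds almost surely. We apply Thm. 4 conditionally on $f^\circ$ and $(\varepsilon_i)$, and then average by dominated convergence.

**Exact draws, and $H\ge2$.** If $\hat f$ is an exact posterior draw, then $(\hat f,y)$ and $(f^\circ,y)$ have the same law. So both functions are within $O_P(\sigma)$ of $y$ at the $N$ inputs. Their Lipschitz constants are finite almost surely, with a law that does not depend on $N$ or $\sigma$. If every point of the cube is within $\delta_N$ of an input, then
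$$\|\hat f-f^\circ\|_\infty\le(\operatorname{Lip}\hat f+\operatorname{Lip}f^\circ)\,\delta_N+O_P(\sigma).$$
We can take $\delta_N\to0$, which proves the claim for exact draws. For $H\ge2$, Thm. 4(a) and Lemma 4(i) transfer it to the diffusion.

**The diffusion at $H=1$.** For an ordering $\prec$ of $N\ge3$ inputs, define
$$E_N(\prec)=\max_{i\prec j\prec l}\ \min_{x\in[x_i,x_l]}|f^\circ(x)-f^\circ(x_j)|,$$
where $[x_i,x_l]$ is the line segment. Suppose $\hat f=\hat G\circ\hat u$ and that $\hat u$ induces $\prec$. If $i\prec j\prec l$, continuity gives a point $x\in[x_i,x_l]$ with $\hat u(x)=\hat u(x_j)$. Then $\hat f(x)=\hat f(x_j)$, and so
$$\|\hat f-f^\circ\|_\infty\ge E_N(\prec)/2.$$

By Thm. 4(b) with $m=M$, the conditional law of $\prec$ converges to that of the ordering $\prec_u$ induced by an independent prior draw $u$. The sequence $E_N(\prec_u)$ is nondecreasing in $N$. It remains to show that it is eventually positive, almost surely.

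Let $x$ be the center of the cube. Almost surely $\nabla f^\circ(x)\ne0$, and $\nabla u(x)$ is an independent nondegenerate Gaussian vector. Since $D\ge2$, the two are linearly independent. By the implicit function theorem, there is an interior point $x'$ with $u(x')=u(x)$ and $f^\circ(x')\ne f^\circ(x)$.

Choose inputs $x_i,x_l$ with $u(x_i)<u(x)<u(x_l)$, so close to $x$ that $f^\circ(x')\notin f^\circ([x_i,x_l])$. Any input $x_j$ close enough to $x'$ then satisfies $i\prec_uj\prec_ul$ and $f^\circ(x_j)\notin f^\circ([x_i,x_l])$. Hence $E_N(\prec_u)>0$ for large $N$. ∎

### D.3 Non-Additive RBF Kernels

Let $K_{ij}=\exp(-|z_i-z_j|^2/2\ell^2)$, where $z_i\in\mathbb R^H$ and $H\ge2$. Now $\Omega$ is the set where the $z_i$ are distinct, which is connected. Let $d$ be the minimum of $1$ and their pairwise distances. As in Lemma 5, $1+Q\ge c(d+\sigma)^{-2}$ for small $\sigma$.

A union bound over pairs shows that the projections of the $z_i$ onto some unit direction are $cd$-separated. The matrix $K$ is the entrywise product of the RBF matrix of these projections and a correlation matrix. Lemma 2 with bump functions, followed by the Schur product theorem, gives $K\succeq cd^{2N}I$. Hence $A\succeq c(1+Q)^{-N}I$, and $L_\sigma$ is uniformly bounded. By dominated convergence, Lemma 4(i) holds.

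Take $\nu$ as in Appx. D.1, and let $F_{\sigma,T}$ be the density of $Z_T$ relative to $\pi_\sigma$. Reversibility and the spectral theorem give $0\le F_{\sigma,T}\le C$ and $\mathcal E_\sigma(F_{\sigma,T})\le C/T\to0$. By Rellich's theorem and the connectedness of $\Omega$, every subsequence has a further subsequence converging almost everywhere to a constant. Bounded convergence shows that the constant is one and that $\int|F_{\sigma,T}-1|\,d\pi_\sigma\to0$.

This proves Thm. 4(a) for the non-additive model. The proof of Thm. 5 is unchanged, since the two architectures coincide at $H=1$. ∎
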